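# When Does a Stick-Breaking Posterior Learn the Smoothness of a Random Field on the Sphere?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a GEM stick-breaking prior on the Schoenberg coefficients of a correlation function, the discount parameter fixes the Hölder exponent of the field. We determine when the posterior recovers this exponent. The data are $m=N^{\kappa+o(1)}$ replicates of a centered, unit-variance, isotropic Gaussian field on $\mathbb S^2$, observed without noise at the same $N$ uniform random sites. The true spectrum obeys a power law with a second-order condition, and the true Hölder exponent is $\nu\le 1/2$. If $\kappa<1+2\nu$, and in particular for a single realization, the posterior of the exponent is consistent. If $\kappa>1+2\nu$, it is inconsistent at some spectra of the same class. Thus additional replicates destroy consistency in a correctly specified model. Above the threshold the posterior also excludes the true spectral tail of the exponential model and of Legendre-Matérn models with $\nu\le1/2$. Finally, if the coefficients are asymptotic to a power law and a fixed number of replicates is observed through spherical harmonics, the posterior overestimates the smoothness by at least an explicit margin.

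**Keywords:** Hölder continuity, infill asymptotics, nonparametric Bayes, posterior inconsistency, Schoenberg coefficients.

## 1 Introduction

The Hölder exponent of a Gaussian field governs its fractal dimension and the accuracy of interpolation. It is also among the few features of a covariance function that one realization on a bounded domain can identify. A nonparametric model for global data should be able to learn it.

### 1.1 Context and State of the Art

Porcu, Bissiri, Tagle, Soza and Quintana (2021) place a GEM$(\alpha,\vartheta)$ prior on the Schoenberg coefficients of an isotropic correlation function. They prove that it has full support, relate $\alpha$ to Hölder continuity, and add a hyperprior on $(\alpha,\vartheta)$. They then fit the model to $m$ replicates at $N$ random sites and interpret the posterior of $\alpha$.

Whether this posterior reflects the true regularity was left open. Full support does not decide the matter, because the Hölder exponent is discontinuous in the uniform norm. Doob's theorem does not either, because the standard parametric families lie in a prior null set.

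### 1.2 Inference on Smoothness: Literature Review

Consistent smoothness estimation under infill sampling is known for Matérn-type models. Loh, Sun and Wen (2021) use quadratic variations, and Korte-Stapff, Karvonen and Moulines (2024) use the likelihood on manifolds. Durastanti, Lan and Marinucci (2014) estimate the spectral index from harmonic coefficients. Li (2022) and Castruccio (2026) give posterior limit theorems for finite-dimensional covariance models. We know of no such result for an infinite-dimensional prior on the spectrum.

In species sampling, the posterior of the Pitman-Yor discount parameter converges to the true index of regular variation (Franssen and van der Vaart, 2022). Inconsistency of nonparametric posteriors goes back to Freedman (1963) and Diaconis and Freedman (1986); see also Miller and Harrison (2014) and Linero (2026). In the present problem, the same prior at the same truth is consistent or inconsistent according to how much of the data it receives.

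### 1.3 Contribution

The results concern the untruncated model of Porcu et al. (2021) on $\mathbb S^2$. Items (a)–(c) assume uniform random sites, $m=N^{\kappa+o(1)}$, and a truth in the power-law class $\mathcal C_\beta$ of Section 2.2, where $\beta=2\nu\le1$.

- (a) **Consistency.** If $\kappa<1+\beta$, the posterior recovers the Hölder exponent and the order of the spectral tail (Theorem 2).
- (b) **Sharpness.** If $\kappa>1+\beta$, the posterior of the exponent is inconsistent at some members of $\mathcal C_\beta$ (Theorem 4(i)).
- (c) **Standard families.** If $\kappa>1+\beta$, the posterior excludes the true spectral tail at every member of $\mathcal C_\beta$ with smoothly varying coefficients (Theorem 4(ii)).
- (d) **Harmonic data.** If $m$ is fixed and the coefficients are asymptotic to a power law, the posterior based on harmonic coefficients overestimates the smoothness (Theorem 5).

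Sections 2–4 describe the background, the prior and the model. Sections 5 and 6 state the results, and Section 7 discusses them. All proofs are in the Appendix.

## 2 Mathematical Background

### 2.1 Spectral Representation on the Sphere

Let $P_\ell$ be the Legendre polynomials and $\Delta_\infty$ the set of probability sequences on $\{0,1,\dots\}$. By Schoenberg (1942), the continuous isotropic correlation functions on $\mathbb S^2$ are
$$\psi_b(\theta)=\sum_{\ell\ge0}b_\ell P_\ell(\cos\theta),\qquad b\in\Delta_\infty,$$
where $\theta$ is great-circle distance. We use the same notation for any summable $b$. The tail $R_\ell=R_\ell(b)=\sum_{j\ge\ell}b_j$ is the share of variance at degrees $\ell$ and above.

We use the classical bounds, uniform in $\ell$,
$$P_\ell(\cos\theta)^2\le\frac{2}{(\ell+1)\sin\theta},\qquad 1-P_\ell(\cos\theta)\asymp\min(1,\ell\theta)^2, \tag{1}$$
the second for $\theta\le\pi/2$. If $R_\ell\asymp\ell^{-\beta}$ with $0<\beta<2$, then (1) gives $1-\psi_b(\theta)\asymp\theta^\beta$ near zero. The associated Gaussian field then has Hölder exponent $\beta/2$.

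### 2.2 A Class of True Correlation Functions

For $0<\beta\le1$, let $\mathcal C_\beta$ consist of the $b\in\Delta_\infty$ such that, for some $c>0$,
$$b_\ell\asymp(\ell+1)^{-1-\beta}\ \ (\ell\ge0),\qquad R_\ell=c\,\ell^{-\beta}\{1+O(\ell^{-1/2})\}.$$
The range $\nu=\beta/2\le1/2$ is the one in which the Matérn function is valid with great-circle distance (Gneiting, 2013).

Call a nonnegative sequence *regular* if for large $\ell$ it equals $f(\ell)+(-1)^\ell\tilde f(\ell)$, where
$$|f^{(k)}(x)|+|\tilde f^{(k)}(x)|\le C_kx^{-1-\beta-k},\qquad k=0,1,\dots \tag{2}$$

The Legendre-Matérn sequence $b_\ell\propto(\phi^2+\ell^2)^{-\nu-1/2}$ of Guinness and Fuentes (2016) is a regular member of $\mathcal C_{2\nu}$ for $\nu\le1/2$. The exponential model $e^{-\theta/\phi}$ is a regular member of $\mathcal C_1$. Indeed, on each parity class its coefficients are a positive multiple of
$$(2\ell+1)\,|\Gamma((\ell+i/\phi)/2)|^2\,/\,|\Gamma((\ell+3+i/\phi)/2)|^2.$$

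## 3 The GEM Prior and Hölder Continuity

The prior $\Pi$ sets $b_\ell=W_\ell\prod_{j<\ell}(1-W_j)$. Given $(\alpha,\vartheta)$, the sticks are independent, with
$$W_\ell\sim\mathrm{Beta}\big(1-\alpha,\ \vartheta+(\ell+1)\alpha\big).$$
We assume that $(\alpha,\vartheta)$ has a positive continuous density on $\{0<\alpha<1,\ \vartheta>-\alpha\}$ and that $\Pi(\vartheta>t)\le Ce^{-ct}$. The beta and truncated normal hyperpriors of Porcu et al. (2021) qualify. Define the smoothness index
$$y=(1-\alpha)/\alpha .$$

**Proposition 1.** *Given $(\alpha,\vartheta)$, almost surely there is $\zeta\in(0,\infty)$ such that*
$$R_\ell=\zeta\ell^{-y}\{1+O(\ell^{-1/2}\log\ell)\},\qquad W_\ell=O(\ell^{-1}\log\ell).$$
*In particular, the Hölder exponent is $y/2$ when $y<2$.*

Only the tails obey a power law. Since $\ell W_\ell$ has a nondegenerate gamma limit, individual coefficients keep fluctuating by a constant factor. This differs from Propositions 4 and 6 of Porcu et al. (2021), which we do not use: pointwise asymptotics for the weights require ranking them, and the exponent is $(1-\alpha)/\alpha$ rather than its reciprocal.

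## 4 Statistical Model

The sites $x_1,\dots,x_N$ are independent and uniform on $\mathbb S^2$, with distances $\theta_{ij}$. Given the sites and $b$,
$$\mathbf Z^1,\dots,\mathbf Z^m\ \overset{\text{iid}}{\sim}\ \mathcal N_N(\mathbf 0,\Sigma(b)),\qquad \Sigma(b)=\big(\psi_b(\theta_{ij})\big)_{i,j}.$$
Write $\mathbb P_b$ for this conditional law, $p_b$ for its density, and $\Pi_N$ for the posterior.

The data are generated by a fixed sequence $b^0$. We let $N\to\infty$, with $m=m_N\ge1$ and $\log m/\log N\to\kappa\in[0,\infty)$. Posterior limits are in probability, jointly over sites and observations.

## 5 Posterior Consistency and Its Breakdown

**Theorem 2.** *Let $0<\beta\le1$, $b^0\in\mathcal C_\beta$ and $\kappa<1+\beta$. For every $\delta>0$,*
$$\Pi_N\big(\ell^{-\beta-\delta}\le R_\ell\le\ell^{-\beta+\delta}\ \text{ for all }\ell\ge N\big)\to1. \tag{3}$$
*Consequently, $\Pi_N(|y-\beta|\le\delta)\to1$.*

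The closest two sites are about $1/N$ apart. At all larger distances, a regular spectrum can be imitated by one that stops just beyond degree $N$. Put $q=1/(N\log N)$.

**Proposition 3.** *Let $u$ be regular, let $\varepsilon,A>0$, and let $L=\lfloor N^{1+\varepsilon}\rfloor$. For large $N$ there is a nonnegative sequence $u^N$, supported on $[0,L)$ and with the same sum as $u$, such that*
$$|\psi_u(\theta)-\psi_{u^N}(\theta)|\le N^{-A}\quad\text{whenever }\sin\theta\ge q .$$
*The statement is uniform over sequences that satisfy (2) with the same constants, from the same index on.*

With enough replicates, the posterior prefers such an imitation to the truth.

**Theorem 4.** *Let $0<\beta\le1$, $\kappa>1+\beta$ and $\gamma=(\kappa-1-\beta)/2$.*

*(i) For every $\beta'\in(\beta,\beta+\gamma)$ there is $b^0\in\mathcal C_\beta$, with $b^0_\ell\sim\beta\ell^{-1-\beta}$, such that for all $\delta>0$*
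$$\Pi_N\big(|y-\beta'|\le\delta\ \text{ or }\ y<\delta\big)\to1 .$$
*In particular, $\Pi_N(|y-\beta|\le\delta)\to0$ for all small $\delta$.*

*(ii) For every regular $b^0\in\mathcal C_\beta$, every $\delta\in(0,\gamma)$ and all $\eta,\varepsilon>0$,*
$$\Pi_N\big(\eta\le\alpha\le1-\eta,\ \ R_{\lceil N^{1+\varepsilon}\rceil}\ge N^{-\beta-\delta}\big)\to0 .$$
*In particular, the probability in (3) tends to zero for all small $\delta$.*

At the truth in (i), the posterior computed from the first replicate alone is consistent, by Theorem 2. The posterior computed from all replicates is not.

Here is a heuristic for the threshold. The data detect fluctuations of individual coefficients up to degree $N^\lambda$, where
$$\lambda=\frac{\kappa+2+\beta}{3+2\beta}. \tag{4}$$
The overall level of the spectrum at high degrees is seen only through close pairs of sites, and hence never far beyond degree $N$. If $\lambda<1$, the level is seen further out than the fluctuations, and it determines $\alpha$. If $\lambda>1$, there is a range of degrees in which only the fluctuations are visible. The prior ties their size to the level, so it reads small fluctuations as little power. Finally, $\lambda=1$ exactly when $\kappa=1+\beta$.

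## 6 Harmonic Observations

Now fix $m$ and observe all spherical harmonic coefficients of degree less than $L$ in each replicate. Call the posterior $\Pi^{\rm har}_L$. Define
$$\varphi(\alpha,x)=\frac{(\alpha x)^{1-\alpha}e^{-\alpha x}}{\Gamma(1-\alpha)},\qquad\Phi(\alpha)=\max_{x>0}\varphi(\alpha,x).$$

**Theorem 5.** *Let $\beta>0$, and let $b^0\in\Delta_\infty$ have positive entries with $b^0_\ell\sim c\ell^{-1-\beta}$. The equation*
$$\Phi\big(1/(1+\beta^\dagger)\big)=\max_{0<\alpha<1}\varphi(\alpha,\beta)$$
*has a unique solution $\beta^\dagger>0$, and $\beta^\dagger>\beta$. For every $\delta>0$, $\Pi_L^{\rm har}(y\ge\beta^\dagger-\delta)\to1$ in probability as $L\to\infty$.*

For $\beta=1$ one finds $\beta^\dagger\approx1.27$. Consider one realization of a Legendre-Matérn field with $\nu=1/2$. Random sites and harmonic coefficients both reveal the whole realization in the limit. The first posterior finds the Hölder exponent $1/2$, while the second places it above $0.63$.

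## 7 Conclusion and Discussion

For rough power-law fields at random sites, the stick-breaking model learns regularity from a single map. It does so throughout $\mathcal C_\beta$ until the number of replicates reaches $N^{1+\beta+o(1)}$, and it fails for larger powers of $N$. The cause is that one parameter controls both the decay of the spectrum and its irregularity from degree to degree. Separating these roles is a natural goal for future priors.

Several cases remain open. We do not treat $\kappa=1+\beta$, point data with $\beta>1$, other designs, or truncated priors. In Theorem 4(i) we have not ruled out escape of posterior mass to $y=0$. At regular truths above the threshold, we prove that the spectral tail is misjudged, but we do not identify the limit of $y$.

## Appendix: Proofs

Constants do not depend on $N$, and "whp" means with probability tending to one. Matrices are ordered by positive semidefiniteness. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We use three published tools.

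**(T1)** (Laurent and Massart, 2000.) If $X$ is the sum of squared norms of $m$ independent $\mathcal N(0,S)$ vectors, then
$$\Pr(X\le\tfrac12m\operatorname{tr}S)\le e^{-m(\operatorname{tr}S)^2/(16\|S\|_F^2)},\qquad\Pr(X\ge2m\operatorname{tr}S+x)\le e^{-x/(4\|S\|)} .$$

**(T2)** (Tropp, 2012.) Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $w$. If $EY\ge cI$, then $Y\ge cI/2$ except with probability $de^{-c/(8w)}$. Also, $\Pr(\|Y\|\ge x)\le d2^{-x/w}$ for $x\ge6\|EY\|$.

**(T3)** (Narcowich, Petrushev and Ward, 2006.) If $\chi$ is smooth on $[0,\infty)$, constant on $[0,1/2]$ and zero on $[2,\infty)$, then
$$\Big|\sum_\ell\chi(\ell/M)(2\ell+1)P_\ell(\cos\theta)\Big|\le C_kM^2(1+M\theta)^{-k}.$$
Each $C_k$ depends on finitely many derivatives of $\chi$.

The general strategy is the prior-mass and testing method of Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000). Castillo (2008) used it for negative results.

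### Part A. The Prior

*Proof of Proposition 1.* The variables $-\log(1-W_j)$ are independent, with mean $y/j+O(j^{-2})$ and variance $O(j^{-2})$. Let $\xi_j$ be their centered versions. By Kolmogorov's criterion, $\sum_{j\ge2}j^{1/2}\xi_j/\log j$ converges almost surely. Abel summation gives $\sum_{j\ge\ell}\xi_j=O(\ell^{-1/2}\log\ell)$, which proves the first claim. The second follows from $\Pr(W_\ell>t)\le(1-t)^{\alpha\ell}$ and the Borel-Cantelli lemma. ∎

**Lemma 6.** *Let $0<y_1<y_2$. For large $L$, outside a set of prior probability $e^{-cL}$, the following hold for all $k\ge L$:*
$$y\ge y_2\ \Rightarrow\ R_k\le2(L/k)^{y_1}R_L,\qquad y\le y_1\ \Rightarrow\ R_k\ge\tfrac12(L/k)^{y_2}R_L .$$

*Proof.* Put $\alpha_i=1/(1+y_i)$ and fix a small $\eta>0$. Discard the event $\vartheta+\alpha>\eta L$ and condition on $(\alpha,\vartheta)$. For $j\ge L$, the stick $W_j$ stochastically dominates Beta$(1-\alpha_2,(\alpha_2+\eta)j)$ in the first case. It is dominated by Beta$(1-\alpha_1,\alpha_1j)$ in the second.

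For $W\sim\mathrm{Beta}(u,v)$ with $u$ fixed, digamma asymptotics give
$$\log E(1-W)^t=-(u+o(1))\log(1+t/v)$$
as $v\to\infty$, uniformly in $|t|\le v/2$. Take $t=\pm\eta L$. For small $\eta$, the processes $\{(k/L)^{y_1}R_k/R_L\}^{\eta L}$ and $\{(k/L)^{y_2}R_k/R_L\}^{-\eta L}$ are supermartingales in the respective cases. Both start at one, so each exceeds $2^{\eta L}$ with probability at most $2^{-\eta L}$. ∎

**Lemma 7.** *Let $A>0$ and $L\le N^2$. Uniformly over probability vectors $p$ on $\{0,\dots,L\}$ and over $(\alpha,\vartheta)$ in a compact set,*
$$\Pi\big(\|(b_0,\dots,b_{L-1},R_L)-p\|_1\le N^{-A}\mid\alpha,\vartheta\big)\ge e^{-CL\log N}.$$

*Proof.* Let $\eta=N^{-A}/4$. Moving $p$ by at most $2\eta$, assume $p_L\ge\eta$. Its sticks then satisfy $\prod_{\ell<L}(1-w_\ell)\ge\eta$. It suffices that $1-W_\ell\in(1-w_\ell)[1-\eta/L,1]$ for all $\ell<L$, because the $\ell_1$ distance is at most $2\sum|W_\ell-w_\ell|$. From the beta density, each of these independent events has probability at least $c(\eta/L)(1-w_\ell)^{CL}$. Multiplying proves the claim. ∎

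### Part B. The Design

Define
$$K_\ell=(P_\ell(\cos\theta_{ij}))_{i,j},\qquad K_\ell^\circ=K_\ell-I,\qquad\Sigma_*=\sum_\ell(\ell+1)^{-1-\beta}K_\ell,\qquad G=N^{1+\beta/2}.$$
For a matrix $H$, write $\tilde H=\Sigma_*^{-1/2}H\Sigma_*^{-1/2}$. Thus $\tilde\Sigma(b^0)\asymp I$ for $b^0\in\mathcal C_\beta$. Let $r_i$ be the distance from $x_i$ to its nearest neighbor.

**Lemma 8.** *(a) $\Sigma_*\gtrsim\operatorname{diag}(r_i^\beta)$.*

*(b) Whp, $\sin\theta_{ij}\ge q$ for all $i\ne j$, and $\|\tilde K_\ell^\circ\|_F\le G(\ell+1)^{-1/2}\log N$ for all $\ell$.*

*(c) If $h$ is a summable real sequence with sum zero, then*
$$E\|\tilde\Sigma(h)\|_F^2\lesssim G^2\sum_\ell\frac{h_\ell^2+R_\ell(h)^2/N}{\ell+1}.$$

*Proof.* (a) The reproducing kernel Hilbert space associated with $\Sigma_*$ is the Sobolev space $H^{1+\beta/2}$. Take rescaled bumps $\phi_i$ with $\phi_i(x_i)=1$, supported in the disjoint caps of radius $r_i/2$. Then $\|\sum a_i\phi_i\|_{H^k}^2\lesssim\sum a_i^2r_i^{2-2k}$ for $k=0,2$, and by interpolation for $k=1+\beta/2$. Since $a^\top\Sigma_*^{-1}a$ is the least squared norm of an interpolant of $a$, (a) follows.

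(b) By (a), a matrix $H$ with zero diagonal satisfies
$$\|\tilde H\|_F^2\lesssim\sum_{i\ne j}H_{ij}^2(r_ir_j)^{-\beta}. \tag{5}$$
Fix $x_i,x_j$ and set $d=\min(\theta_{ij}/2,N^{-1/2})$. Then
$$r_i^{-\beta}\le d^{-\beta}+\sum_{k\ne i,j}\theta_{ik}^{-\beta}1\{\theta_{ik}<d\},$$
and similarly for $j$. No $k$ contributes to both sums, and each sum has mean $O(Nd^{2-\beta})=O(d^{-\beta})$. Since $\beta\le1$,
$$E\{(r_ir_j)^{-\beta}\mid x_i,x_j\}\lesssim d^{-2\beta}\lesssim N^\beta\{1+(N\theta_{ij}^2)^{-1}\}. \tag{6}$$
Separation fails with probability $O(N^2q^2)=o(1)$. By (6), the sum of $(r_ir_j)^{-\beta}/\sin\theta_{ij}$ over pairs with $\sin\theta_{ij}\ge q$ has mean $O(G^2\log N)$. Markov's inequality, (1) and (5) give (b).

(c) Let $H(t)=\sum h_\ell P_\ell(t)$. By (5) and (6), the expectation is at most
$$CG^2\int_{-1}^1H(t)^2\Big\{1+\frac1{N(1-t)}\Big\}dt .$$
Parseval's identity handles the first term. For the second, write $H=-\sum_{\ell\ge1}R_\ell(h)(P_{\ell-1}-P_\ell)$. The polynomial $(P_{\ell-1}-P_\ell)/(1-t)$ equals $(2-1/\ell)P_{\ell-1}$ plus terms of lower degree. Hence the differences $P_{\ell-1}-P_\ell$ are orthogonal in $L^2(dt/(1-t))$, with squared norms $2/\ell$. Fatou's lemma finishes the proof. ∎

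On the event in (b), for large $N$,
$$\|\tilde\Sigma(h)\|_F\le N^3\max_{i,j}|\psi_h(\theta_{ij})|\le N^3\|h\|_1 . \tag{7}$$
If $\tilde\Sigma(b^0)\asymp I$ and $\tilde\Sigma(b)\gtrsim I$, the Gaussian Kullback-Leibler formula gives
$$\mathrm{KL}(\mathbb P_{b^0}\|\mathbb P_b)\lesssim m\|\tilde\Sigma(b-b^0)\|_F^2 . \tag{8}$$

### Part C. Proof of Theorem 2

By (4), $1/2<\lambda<1$ and $\kappa+2>3\lambda$. Put
$$L_0=\lfloor N^{\lambda+\varepsilon/2}\rfloor,\qquad L=\lfloor N^{\lambda+\varepsilon}\rfloor,\qquad n=\lfloor N^{2-2\lambda-5\varepsilon}\rfloor .$$
Fix $\varepsilon>0$ so small that $\lambda+3\varepsilon<1$ and $mn\ge LN^{2\varepsilon}$ for large $N$.

**Lemma 9.** *Whp, $\int(p_b/p_{b^0})\,d\Pi\ge\exp(-L_0\log^2N)$.*

*Proof.* Let $\alpha_*=1/(1+\beta)$, and let $w_\ell\asymp1/(\ell+1)$ be the sticks of $b^0$. They are bounded away from one. Define a law $\mu$ as follows:

- $(\alpha,\vartheta)$ is uniform on $[\alpha_*-1/N,\alpha_*]\times[0,1]$;
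- for $\ell<L_0$, the $W_\ell$ are independent and uniform on $w_\ell[1-N^{-5},1+N^{-5}]$;
- the remaining sticks follow the prior.

Then $\mu\le e^{CL_0\log N}\Pi$, and $0\le y-\beta\lesssim1/N$ under $\mu$.

Given $(\alpha,\vartheta)$, the mean of $R_\ell$ for $\ell\ge L_0$ is
$$\bar R_\ell=R_{L_0}(b^0)(L_0/\ell)^y\{1+O(1/L_0)\},$$
and $R_\ell/\bar R_\ell$ is a martingale with variance $O(1/L_0)$. Put $h=b-b^0$. For $\ell\ge L_0$, the definition of $\mathcal C_\beta$ gives
$$E_\mu h_\ell^2\lesssim\ell^{-2-2\beta},\qquad E_\mu R_\ell(h)^2\lesssim\ell^{-2\beta}(L_0^{-1}+N^{-2}\log^2\ell).$$
For $\ell<L_0$, both $h_\ell$ and $R_\ell(h)$ are $O(N^{-4})$. Since $L_0\le N$, Lemma 8(c) yields
$$E\int m\|\tilde\Sigma(h)\|_F^2\,d\mu\lesssim mG^2L_0^{-2-2\beta}\lesssim L_0 . \tag{9}$$

To apply (8) we need a lower bound on $\tilde\Sigma(b)$. Fix a design satisfying Lemma 8(b), and let $A_\ell=(\ell+1)^{-1-\beta}\tilde K_\ell$, so that $\sum A_\ell=I$. For $\ell\ge L_0$,
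$$\|A_\ell\|\lesssim\ell^{-1-\beta}(q^{-\beta}+G\ell^{-1/2}\log N)\le N^{-c}.$$
By (7), the sum of the $A_\ell$ over $\ell>N^{4/\beta}$ has norm $o(1)$.

Given $(\alpha,\vartheta)$, the indicators $\xi_\ell=1\{\ell W_\ell\ge1\}$, $\ell\ge L_0$, are independent with means bounded below. Apply (T2), splitting the deterministic terms into small equal pieces. With $\mu$-probability $1-o(1)$,
$$\sum_{\ell<L_0}A_\ell+\sum_{L_0\le\ell\le N^{4/\beta}}\xi_\ell A_\ell\gtrsim I .$$
By Doob's inequality, with $\mu$-probability $1-o(1)$ we also have $R_\ell\ge\bar R_\ell/2\gtrsim\ell^{-\beta}$ throughout the second range. There $b_\ell\gtrsim\xi_\ell\ell^{-1-\beta}$. Hence $\mu(\tilde\Sigma(b)\ge cI)\ge1/2$.

Let $\mu'\le2\mu$ be $\mu$ conditioned on this event. Jensen's inequality gives
$$\log\int\frac{p_b}{p_{b^0}}d\Pi\ge-CL_0\log N-\int\Big(\log\frac{p_{b^0}}{p_b}\Big)_+d\mu' .$$
The positive part has mean at most $\mathrm{KL}+1$. Now (8), (9) and Markov's inequality prove the lemma. ∎

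The tests use increments over close pairs. Given $n$ pairs of sites, a scale $\theta$ and a summable $u\ge0$, let $S(u)$ be the covariance matrix of the $n$ increments under $\psi_u$. Put
$$g_\ell=u_\ell\min(1,\ell\theta)^2,\qquad g=\sum_\ell g_\ell .$$

**Lemma 10.** *Let $\theta=N^{-a+o(1)}$ with $\lambda\le a\le\lambda+2\varepsilon$. Whp there are $n$ disjoint pairs of sites such that $S(b^0)\gtrsim\theta^\beta I$ and, simultaneously for all $u$,*
$$\operatorname{tr}S(u)\asymp ng,\qquad\|S(u)\|\lesssim\sum_{\ell\ge1}g_\ell(n/\ell+\log N), \tag{10}$$
$$\|S(u)\|_F^2\lesssim nN^\varepsilon g^2+n^2\sum_{\ell\ge1}g_\ell^2/\ell\quad\text{if }u\text{ is supported on }[0,N]. \tag{11}$$

*Proof.* Around each of the first $\lfloor N/2\rfloor$ sites draw the annulus with radii $\theta$ and $2\theta$. Since $N\theta^2\le N^{-c}$, there is a constant $k$ such that whp no point lies in more than $k$ annuli. On that event, the uniform measure dominates $1/k$ times the sum of its restrictions to the annuli.

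Each remaining site can then be generated by tossing a coin with success probability of order $N\theta^2$. On success, choose an annulus uniformly and a uniform point in it. On failure, sample from the residual measure. The coins, indices and relative positions are independent of the first sites, and can be defined off the overlap event too. There are about $N^2\theta^2\gg n$ successes, and $n=o(N)$. We thus obtain $2n$ pairs with distinct centers, independent and with a common rotation-invariant law, which whp are pairs of sites.

Since $n\theta^2\to0$, whp at least $n$ of these pairs are at distance at least $\theta$ from all the others. Lemma 8(a), applied to those points alone, gives $S(b^0)\gtrsim\theta^\beta I$. The trace estimate follows from (1). The norm bounds pass to submatrices, so we prove them for all $2n$ pairs, conditionally on their lengths.

By the addition theorem, $S(u)_{jk}=\sum_\ell g_\ell\langle v_{\ell j},v_{\ell k}\rangle$. Here $v_{\ell j}\in\mathbb R^{2\ell+1}$ has norm of order one, and it is the image of a fixed vector under the $j$th Haar rotation, acting in degree $\ell$. Schur orthogonality gives $Ev_{\ell j}v_{\ell j}^\top\asymp I/\ell$. So (T2) bounds the Gram matrix of degree $\ell$ by $C(n/\ell+\log N)$, whp for all $\ell\le N^4$. For larger $\ell$, separation and (1) give $\|K_\ell\|\le2$. This proves (10).

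For (11), set
$$U_{\ell\ell'}=\sum_{j\ne k}\langle v_{\ell j},v_{\ell k}\rangle\langle v_{\ell'j},v_{\ell'k}\rangle .$$
By Schur orthogonality, averaging a summand over either rotation gives a constant. This constant is $O(1/\ell)$ if $\ell=\ell'$ and zero otherwise. Thus $U_{\ell\ell'}-EU_{\ell\ell'}$ is a completely degenerate U-statistic with bounded kernels. Two applications of Burkholder's inequality bound its $L^p$ norm by $C_pn$. Taking $p>2/\varepsilon$ shows that whp all these deviations, for $\ell,\ell'\le N$, are at most $nN^\varepsilon$. Finally,
$$\|S(u)\|_F^2=O(ng^2)+\sum_{\ell,\ell'}g_\ell g_{\ell'}U_{\ell\ell'}.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 10 at the scales
$$\theta_0=1/L,\qquad\theta_1=\theta_0/\log N,\qquad\theta_2=1/\lfloor LN^\varepsilon\rfloor,$$
and put $T=\log\log N$. Call $b1_{[0,L)}$ the head of $b$, and $b1_{[L,\infty)}$ its tail.

*Step 1: increments that are too large.* Let $\mathcal A_1$ be the event that, at both $\theta=\theta_0$ and $\theta=\theta_2$, the squared increments summed over pairs and replicates are at most $Tmn\theta^\beta$. It holds whp under $b^0$, by Markov's inequality.

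Suppose that $0\le u\le b$ has $g\ge C_1T\theta^\beta$ at one of these scales, where $C_1$ is a large constant. Since $S(b)\ge S(u)$, (T1) gives
$$\mathbb P_b(\mathcal A_1)\le\exp\{-cm(\operatorname{tr}S(u))^2/\|S(u)\|_F^2\}. \tag{12}$$
If $u$ is the tail, (10) bounds the exponent below by $cmn/(n/L+\log N)\gtrsim L$. Hence $\mathbb P_b(\mathcal A_1)\le e^{-cL}$ unless
$$R_L\le C_1T\theta_0^\beta,\qquad R_{1/\theta_2}\le C_1T\theta_2^\beta . \tag{13}$$

Next work at $\theta_0$, and let $t=12C_1T\theta_0^\beta/n$. Clip the head to the sequence $u$ with $g_\ell=\min\{b_\ell(\ell\theta_0)^2,t\ell\}$. If $g\ge tn/12$, then $\sum g_\ell^2/\ell\le tg\le12g^2/n$. By (11), the exponent in (12) is then at least $cmnN^{-\varepsilon}\gtrsim L$. Otherwise, the set $J$ of clipped degrees satisfies
$$\sum_{\ell\in J}(2\ell+1)\le n/4,\qquad\sum_{\ell<L,\ \ell\notin J}b_\ell(\ell\theta_0)^2\le C_1T\theta_0^\beta . \tag{14}$$

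*Step 2: increments that are too small.* Work at $\theta_1$. For each $u$ supported on $[0,L)$ with entries in $N^{-5}\mathbb Z\cap[0,1]$, let $V_u$ be spanned by the $\lceil n/2\rceil$ lowest eigenvectors of $S(u)$. Let $\mathcal A_2$ be the event that, for every such $u$, the squared projections of the $m$ increment vectors on $V_u$ sum to at least $c_1mn\theta_1^\beta$. Since $S(b^0)\gtrsim\theta_1^\beta I$, for small $c_1$ we have
$$\mathbb P_{b^0}(\mathcal A_2^c)\le e^{CL\log N-cmn}\to0 .$$

Suppose that $b$ satisfies (14) but violates
$$\sum_{\ell\ge L}b_\ell\min(1,\ell\theta_1)^2>c_2\theta_1^\beta . \tag{15}$$
Round its head up to a grid point $u$. The degrees in $J$ contribute a matrix of rank at most $n/4$ to $S(u)$. The others contribute trace $O(nT\theta_0^\beta/\log^2N+nN^{-4})=o(n\theta_1^\beta)$. So $S(u)$ has norm $o(\theta_1^\beta)$ on $V_u$.

By (10), the compression of $S(b)$ to $V_u$ has trace at most $Cc_2n\theta_1^\beta$ and norm $O(\theta_1^\beta(n/L+\log N))$. For small $c_2$, (T1) gives $\mathbb P_b(\mathcal A_2)\le e^{-cL}$.

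*Step 3: conclusion.* For any data event $\mathcal A$ and parameter set $F$,
$$E_{b^0}\Big\{1_{\mathcal A}\int_F\frac{p_b}{p_{b^0}}d\Pi\Big\}=\int_F\mathbb P_b(\mathcal A)\,d\Pi .$$
Since $L_0\log^2N=o(L)$, Lemma 9 shows that the posterior concentrates on sequences satisfying (13) and (15). It also avoids the exceptional sets of Lemma 6. In particular, $R_L=L^{-\beta}N^{o(1)}$ on the remaining set.

Let $\delta<\beta/2$. If $y\ge\beta+\delta$, Lemma 6 and a dyadic sum bound the left side of (15) by
$$CR_L(L\theta_1)^{\beta+\delta/2}\lesssim T\theta_1^\beta(\log N)^{-\delta/2},$$
a contradiction. If $y\le\beta-\delta$, Lemma 6 gives $R_{1/\theta_2}\ge\theta_2^\beta N^{\varepsilon\delta/2-o(1)}$, contradicting (13).

So $|y-\beta|<\delta$. A last application of Lemma 6 gives
$$\tfrac12(L/k)^{\beta+2\delta}\le R_k/R_L\le2(L/k)^{\beta-2\delta},\qquad k\ge L.$$
This implies (3) with $2\delta$ in place of $\delta$. ∎

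### Part D. Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3.* Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Split $u_\ell\{1-\chi(\ell/L)\}$ into the pieces $u_\ell\{\chi(\ell/2M)-\chi(\ell/M)\}$, where $M=2^jL$ and $j\ge0$.

By (2), (T3) and $P_\ell(-t)=(-1)^\ell P_\ell(t)$, each piece contributes $O(M^{-\beta}(M\sin\theta)^{-k})$ to $\psi_u(\theta)$. Remove these pieces. Restore their total mass with a sequence proportional to $(2\ell+1)\chi(\ell/L)$, which contributes $O((L\theta)^{-k})$ by (T3). Since $Lq\ge N^{\varepsilon/2}$ and $k$ is arbitrary, the claim follows. ∎

The next lemma says that random sites distinguish most directions within an octave of degrees beyond $N$.

**Lemma 11.** *Let $M=\lfloor N^a\rfloor$ with $1<a<2$. Whp there is a subspace of $\mathbb R^{[M,2M)}$, of codimension $o(M)$, on which*
$$\Big\|\sum_\ell z_\ell\tilde K_\ell^\circ\Big\|_F\gtrsim\frac{G\,\|z\|_2}{\sqrt M\log^2N}.$$

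*Proof.* Let $Q$ project on the eigenvectors of $\Sigma_*$ with eigenvalue at most $t=N^{-\beta/2}\log^2N$. Then $\|\tilde H\|_F\ge\|QHQ\|_F/t$ for every $H$. The degrees below $k=\lfloor\sqrt N/\log N\rfloor$ contribute rank at most $k^2$ to $\Sigma_*$, and the others contribute trace $O(Nk^{-\beta})$. Hence $\operatorname{rank}(I-Q)\lesssim N/\log N$.

Let $\Gamma$ and $\Gamma'$ be the Frobenius Gram matrices of the $K_\ell^\circ$ and of the $QK_\ell^\circ Q$, for $M\le\ell<2M$. The matrix $E\Gamma$ is diagonal, with entries of order $N^2/M$. Distances of distinct pairs of sites are pairwise independent, and $\int P_\ell^4\lesssim M^{-2}\log M$ by (1). Therefore $E\|\Gamma-E\Gamma\|_F^2\lesssim N^2\log N$. For any fixed $c>0$, only $O_P(M^2N^{-2}\log N)=o_P(M)$ eigenvalues of $\Gamma-E\Gamma$ exceed $cN^2/M$ in modulus.

Counting closed walks of length four gives
$$E\operatorname{tr}(K_\ell^\circ)^4\lesssim N^4/M^3+N^3/M^2+N^2M^{-2}\log M\lesssim N^3/M^2 .$$
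The matrix $\Gamma-\Gamma'$ is the Gram matrix of the $K_\ell^\circ-QK_\ell^\circ Q$. Its trace is at most
$$2\sum_\ell\|(I-Q)K_\ell^\circ\|_F^2\le2\sum_\ell\{\operatorname{rank}(I-Q)\operatorname{tr}(K_\ell^\circ)^4\}^{1/2}=O_P(N^2/\sqrt{\log N}).$$
So it too has only $o_P(M)$ eigenvalues above $cN^2/M$. It follows that $\Gamma'\gtrsim N^2/M$ on a subspace of codimension $o(M)$, whp. ∎

We use this to build a test that reads the size of the tail from the size of its fluctuations.

**Lemma 12.** *Let $\kappa>1+\beta$, $1<a<2$ and $r>0$, with $3a+2r<\kappa+2+\beta$. Fix $\eta,C_2>0$, and fix $\varepsilon>0$ with $a+\varepsilon<\min(\kappa,2)$. Put $M=\lfloor N^a\rfloor$, $M'=\lfloor N^{a+\varepsilon}\rfloor$ and*
$$F=\{\eta\le\alpha\le1-\eta,\ R_{2M'}\ge N^{-r+3\varepsilon}\}.$$
*Whp over the design, there are data events $\mathcal A,\mathcal B$ such that:*

1. $\mathbb P_b(\mathcal B^c)\le e^{-M}$ *whenever* $\|\tilde\Sigma(b)\|\le C_2$;
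2. $\mathbb P_b(\mathcal B\setminus\mathcal A)\le e^{-M}$ *whenever* $R_M(b)\le N^{-r}$;
3. $\int_F\mathbb P_b(\mathcal B\cap\mathcal A)\,d\Pi\le e^{-M}$.

The hypotheses imply $a<\kappa$, so every small $\varepsilon$ is admissible.

*Proof.* Let $\hat\Sigma$ be the sample second-moment matrix of the vectors $\Sigma_*^{-1/2}\mathbf Z^j$, and let $\mathcal B=\{\|\hat\Sigma\|\le2C_2\}$. Since $m\gg M\gg N$, Gaussian concentration gives statement 1. If $\|\tilde\Sigma(b)\|>4C_2$, the top eigenvector shows that $\mathbb P_b(\mathcal B)\le e^{-cm}$. We may therefore assume $\|\tilde\Sigma(b)\|\le4C_2$.

Let $\pi$ be the Frobenius projection on the span of the $\tilde K_\ell^\circ$, $M'\le\ell<2M'$. Put $\rho=GN^{-r+\varepsilon}/M$. The hypotheses give $(M'\log N/m)^{1/2}\le\min(1,\rho)$ for large $N$. Bernstein's inequality for Gaussian quadratic forms, applied over a $1/2$-net of the unit sphere of that span, gives
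$$\mathbb P_b\big(\|\pi\hat\Sigma-\pi\tilde\Sigma(b)\|_F>\rho\big)\le2\cdot5^{M'}e^{-cM'\log N}. \tag{16}$$
Let $\mathcal S=\{\tilde\Sigma(b):R_M(b)\le N^{-r}\}$, and let $\mathcal A$ be the event that $\pi\hat\Sigma$ is within $\rho$ of $\pi\mathcal S$. Statement 2 follows from (16).

*Covering $\mathcal S$.* We have $\tilde\Sigma(b)=\tilde I+\sum b_\ell\tilde K_\ell^\circ$. Round the first $M$ coefficients to a sufficiently fine polynomial grid. By Lemma 8(b), the degrees above $N^6$ contribute $o(\rho)$. What remains lies in $N^{-r}$ times the convex hull of zero and the $\tilde K_\ell^\circ$, $M\le\ell\le N^6$.

Maurey's sampling argument (Pisier, 1981) approximates this remainder by an average of $M$ vertices, with error at most $N^{-r}G\log N/M=o(\rho)$. So $\mathcal S$ has a $\rho$-net of size $e^{CM\log N}$. Since $\Pi(\vartheta>M')\le Ce^{-cM'}$, statement 3 follows from (16) once we show that, for every fixed matrix $H$,
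$$\Pi\big(F,\ \vartheta\le M',\ \|\pi\tilde\Sigma(b)-H\|_F\le3\rho\big)\le e^{-cM'\log N}. \tag{17}$$

*Proof of (17).* Condition on $(\alpha,\vartheta)$ and on all sticks outside $[M',2M')$. Then $\pi\tilde\Sigma(b)$ is an affine function of $z=(b_\ell)_{M'\le\ell<2M'}$. On vectors with zero sum, its linear part is $z\mapsto\sum z_\ell\tilde K_\ell^\circ$. By Lemma 11, all but $o(M')$ of its singular values are at least $\omega=cG/(\sqrt{M'}\log^2N)$.

The vectors $z$ allowed in (17) lie in the unit ball, and their projection on the corresponding singular subspace has diameter at most $6\rho/\omega$. They are therefore covered by $e^{o(M'\log N)}$ balls of radius $7\rho/\omega$. Each such ball meets at most $C^{M'}$ cubes of a grid with side
$$d=\rho/(\omega\sqrt{M'})=N^{-r+\varepsilon+o(1)}/M .$$

A Beta$(u,v)$ variable with $u\le1\le v$ lies in a given interval of length $t$ with probability at most $C(vt)^u$. Reveal the sticks of the block in order. As long as $R_\ell\ge N^{-r+3\varepsilon}$, which holds on $F$, the coefficient $b_\ell=W_\ell R_\ell$ lies in a given interval of length $d$ with conditional probability at most
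$$C(M'dN^{r-3\varepsilon})^{1-\alpha}\le N^{-\varepsilon\eta/2}.$$
So each cube, intersected with $F$, has probability at most $N^{-\varepsilon\eta M'/2}$. Summing over the cubes proves (17). ∎

*Proof of Theorem 4.* Let $L=\lfloor N^{1+\varepsilon}\rfloor$ with $\varepsilon$ small, and let $A$ be large. Fix a design satisfying Lemma 8(b) and the finitely many instances of Lemma 12 used below. Such designs have probability tending to one.

Suppose a probability measure $\mu$ satisfies $\mu\le e^{CL\log N}\Pi$, and put $\mathbb P_\mu=\int\mathbb P_b\,d\mu$. Then for every data event $\mathcal E$ and parameter set $F$,
$$E_{\mathbb P_\mu}\{1_{\mathcal E}\Pi_N(F)\}\le e^{CL\log N}\int_F\mathbb P_b(\mathcal E)\,d\Pi . \tag{18}$$
We construct such a $\mu$ for which $\mathbb P_\mu$ is close to the law of the data.

*Part (ii).* Take $(b^0)^N$ from Proposition 3. Let $\mu$ be $\Pi$ conditioned on $\|b-(b^0)^N\|_1\le N^{-A}$. Lemma 7 gives the required domination. By (7), (8) and Pinsker's inequality, $\mathbb P_\mu$ and $\mathbb P_{b^0}$ are within $N^{-2}$ in total variation. Also $\|\tilde\Sigma(b)\|$ is bounded under $\mu$.

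Apply Lemma 12 with $a=1+2\varepsilon$ and $r=\beta+\delta+3\varepsilon$. This is allowed for small $\varepsilon$ because $\delta<\gamma$. Under $\mu$ we have $R_M\le N^{-A}\le N^{-r}$, so $\mathcal B\cap\mathcal A$ occurs whp. Since $L\log N=o(M)$, statement 3 and (18) give $\Pi_N(F)\to0$. Finally, $2M'\le N^{1+4\varepsilon}$, tails decrease, and $\varepsilon$ is arbitrarily small. This proves (ii).

*Part (i): the truth.* Let $\alpha'=1/(1+\beta')$ and $B\sim\mathrm{GEM}(\alpha',1)$, with $\zeta$ as in Proposition 1. Let $\Omega$ be the event that the conclusions of that proposition hold and that, for all $k\ge1$,
$$C_0^{-1}\le k^{\beta'}R_k(B)\le C_0,\qquad B_k\le C_0k^{-1-\beta'}\log(k+1).$$
For large $C_0$, this event has positive probability. Put
$$s_\ell=(\ell+1)^{-\beta}-(\ell+2)^{-\beta},\qquad t_\ell=\ell^{-\beta'}-(\ell+1)^{-\beta'},$$
and define
$$b^B_\ell=s_\ell+(B_\ell-\zeta t_\ell)1\{\ell\ge\ell_0\},\qquad\ell\ge1,$$
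with $b_0^B$ fixed by normalization. For a large fixed $\ell_0$, we have $s/2\le b^B\le2s$ on $\Omega$. Proposition 1 shows that $b^B\in\mathcal C_\beta$ and $b_\ell^B\sim\beta\ell^{-1-\beta}$. We prove that $b^0=b^B$ works for almost every $B\in\Omega$.

*Part (i): the measure $\mu$.* The sequence $u=b^B-B1_{[\ell_0,\infty)}$ is nonnegative and regular, uniformly on $\Omega$. Put $b'=u^N+B1_{[\ell_0,\infty)}$. From degree $L$ on, $b'$ coincides with $B$ and so has the same sticks. Generate a parameter as follows.

- Draw $B$. Independently, draw $(\alpha,\vartheta)$ uniformly from a square of side $N^{-A'}$ centered at $(\alpha',1)$.
- Draw the sticks of index at least $L$ from the prior given $(\alpha,\vartheta)$, each maximally coupled with the corresponding stick of $B$.
- On $\Omega$, draw the first $L$ sticks from the prior conditioned on the event in Lemma 7, with $p=(b'_0,\dots,b'_{L-1},R_L(b'))$.

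Let $\mu$ be the resulting law given $\Omega$. Before this conditioning, the later sticks have exactly their prior law given $(\alpha,\vartheta)$. Lemma 7 therefore gives $\mu\le e^{CL\log N}\Pi$.

Choose $A''$ so that the product of $1-W_\ell(B)$ over $L\le\ell\le N^{A''}$ has mean at most $N^{-2A}$. The $\ell$th coupled sticks differ with probability $O(\ell N^{-A'})$. For $A'\ge A+2A''$ we obtain $\|b-b'\|_1\le3N^{-A}$, except with probability $O(N^{-A})$. For large $A$ this has two consequences:

- By Proposition 3, (7) and (8), $\mathbb P_\mu$ is within $O(N^{-2})$ in total variation of $E(\mathbb P_{b^B}\mid\Omega)$.
- Outside a set of $\mu$-probability $O(N^{-2})$, we have $\|\tilde\Sigma(b)\|\le C_2$ and $R_k\asymp k^{-\beta'}$ for $L\le k\le N^2$.

*Part (i): the posterior.* Call a parameter set negligible if its posterior probability has mean $O(N^{-2})$ under $\mathbb P_\mu$. Since $\beta'<\beta+\gamma$, we can choose $1<a_1<a_2<2$ with $(3+2\beta')a_2<\kappa+2+\beta$. Put $\bar y=2+2a_2\beta'/(a_2-a_1)$. Fix $\delta<\beta'$, and choose $\eta$ so that $\delta\le y\le\bar y$ implies $\eta\le\alpha\le1-\eta$.

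For $i=1,2$, apply Lemma 12 twice with $a=a_i$, and write $M_i,M_i'$ for its degrees. We take $\varepsilon$ small enough that $L\log N=o(M_1)$ and $2M_1'\le M_2$.

First take $r=a_i\beta'-\varepsilon$. By statements 1 and 2, $\mathcal B\cap\mathcal A$ has $\mathbb P_\mu$-probability $1-O(N^{-2})$. By statement 3 and (18), $F$ is negligible.

Next take $r=(a_i+\varepsilon)\beta'+4\varepsilon$. Now $\mu(F)=1-O(N^{-2})$. By statements 1 and 3 and the domination of $\mu$, the event $\mathcal B\setminus\mathcal A$ has $\mathbb P_\mu$-probability $1-O(N^{-2})$. By statement 2 and (18), $\{R_{M_i}\le N^{-r}\}$ is negligible.

Hence, outside a negligible set and for $i=1,2$,
$$R_{M_i}\ge N^{-a_i\beta'-C\varepsilon},\qquad\text{and}\qquad R_{2M_i'}\le N^{-a_i\beta'+C\varepsilon}\ \text{ if }\delta\le y\le\bar y, \tag{19}$$
where $C$ does not depend on $\varepsilon$. The exceptional sets of Lemma 6 based at $M_1$ or $2M_1'$ are also negligible, by (18). Off these sets, Lemma 6 and (19) give the following bounds.

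- If $y>\bar y$, then $R_{M_2}\le2(M_1/M_2)^{\bar y-1}$.
- If $\beta'+\delta\le y\le\bar y$, then $R_{M_2}\le N^{-a_2\beta'-(a_2-a_1)\delta/2+C'\varepsilon}$.
- If $\delta\le y\le\beta'-\delta$, then $R_{2M_2'}\ge N^{-a_2\beta'+(a_2-a_1)\delta/2-C'\varepsilon}$.

For small $\varepsilon$, each bound contradicts (19) with $i=2$. So $\{y\ge\delta,\ |y-\beta'|>\delta\}$ is negligible.

On good designs, the posterior probability of this set thus has mean $O(N^{-2})$ when averaged over $B\in\Omega$. These bounds are summable in $N$, and the good designs do not depend on $B$. For almost every $B\in\Omega$, the posterior probability therefore tends to zero in probability under $b^B$. Intersecting over rational $\delta$ proves (i). ∎

### Part E. Proof of Theorem 5

With $u=1-\alpha$ we have $\Phi(\alpha)=u^ue^{-u}/\Gamma(u)$. Since $\Gamma'(u)/\Gamma(u)<\log u$, this function decreases strictly from $1/e$ to $0$ as $\alpha$ runs over $(0,1)$.

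At $\alpha_*=1/(1+\beta)$ we have $\varphi(\alpha_*,\beta)=\Phi(\alpha_*)$, while
$$\partial_\alpha\log\varphi(\alpha_*,\beta)=\Gamma'(u)/\Gamma(u)-\log u<0 .$$
Hence $\varphi^*=\max_\alpha\varphi(\alpha,\beta)$ lies strictly between $\Phi(\alpha_*)$ and $1/e$. So $\varphi^*=\Phi(\alpha^\dagger)$ for a unique $\alpha^\dagger<\alpha_*$. This proves the assertions about $\beta^\dagger$.

The empirical powers $\hat b_\ell=b_\ell\chi^2_{k_\ell}/k_\ell$, with $k_\ell=m(2\ell+1)$, are independent and sufficient. As a function of $\log b_\ell$, the likelihood of $\log\hat b_\ell$ is a probability density $q_\ell$. It is the density of $\log\hat b_\ell-\log(\chi^2_{k_\ell}/k_\ell)$, with an independent chi-square variable.

Given the earlier coefficients, $\log b_\ell$ has prior density $f_\ell(W_\ell)$, where
$$f_\ell(w)=\frac{\Gamma(u+v_\ell)}{\Gamma(u)\Gamma(v_\ell)}w^u(1-w)^{v_\ell-1}1\{w<1\},\qquad v_\ell=\vartheta+(\ell+1)\alpha .$$
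The marginal likelihood is therefore
$$\mathcal M(\alpha,\vartheta)=\int\prod_{\ell<L}f_\ell(W_\ell)\,q_\ell(\log b_\ell)\,d\log b_\ell .$$

*Upper bound.* Let $\alpha\ge\alpha^\dagger+\eta$ for a small $\eta>0$, so that $v_\ell\ge\ell\alpha^\dagger$. Since $\Gamma(u+v)\le v^u\Gamma(v)$, we have $\sup f_\ell\le\Phi(\alpha)v_\ell/(v_\ell-1)$ when $v_\ell>1$. Integrate from the last coordinate backwards, using $\sup q_\ell$ for the finitely many $\ell\le2/\alpha^\dagger$. Uniformly in these hyperparameters,
$$\mathcal M(\alpha,\vartheta)\le\Phi(\alpha^\dagger+\eta)^Le^{o(L)}.$$

*Lower bound.* Let $J=\lceil L/\log^2L\rceil$. Restrict the integral to $|\log(b_\ell/b_\ell^0)|\le\tau_\ell$, where $\tau_\ell=L^{-\beta-1}$ for $\ell<J$ and $\tau_\ell=L^{-1/4}$ otherwise. On this set, for all $\ell\le L$,
$$|R_\ell-R_\ell(b^0)|\lesssim L^{-\beta-1}+L^{-1/4}J^{-\beta}=o(L^{-\beta}).$$
So $W_\ell=w_\ell(1+o(1))$ uniformly, where the true sticks satisfy $\ell w_\ell\to\beta$. Thus $\prod f_\ell(W_\ell)=\varphi(\alpha,\beta)^Le^{o(L)}$, locally uniformly in $(\alpha,\vartheta)$.

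For $\ell\ge J$, chi-square concentration shows that whp all the windows have $q_\ell$-mass $1-o(1)$. For $\ell<J$, partition $[-L,L]$ into intervals of length $\tau_\ell$. The probability that $\log(\hat b_\ell/b^0_\ell)$ falls outside $[-L,L]$, or in an interval of probability below $\tau_\ell L^{-3}$, is $O(L^{-2})$. So whp all these windows have $q_\ell$-mass at least $\tau_\ell L^{-3}$. The product of the window masses is then $e^{-o(L)}$, because $J\log L=o(L)$.

Integrate over $\vartheta\in[0,1]$ and over $\alpha$ near a maximizer of $\varphi(\cdot,\beta)$. For every small $\eta'>0$, the total marginal likelihood is whp at least $(\varphi^*-\eta')^L$. Since $\Phi(\alpha^\dagger+\eta)<\varphi^*$, we conclude that $\Pi_L^{\rm har}(\alpha\ge\alpha^\dagger+\eta)\to0$. ∎
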